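# Exact Regret Constants and Optimal Thompson Sampling for Risk-Aware Bandits That Mix Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the optimal instance-dependent regret of a bandit learner who is judged by a risk functional $\rho$ of the empirical distribution of all its rewards. Under this objective, the best policy may have to mix several arms. For every uniformly continuous $\rho$, and all reward distributions on $[0,1]$ with a regular optimum, we identify the optimal coefficient of $\log n$ and construct a policy that attains it. No convexity is assumed. For concave $\rho$, the coefficient is the Burnetas–Katehakis constant of the rewards after they are transformed by the influence function of $\rho$ at the optimal mixture. For smooth concave $\rho$ and nondegenerate instances, it is attained by $\rho$-ITS, an anytime Thompson sampling algorithm with no tuning parameters. This algorithm never computes a mixture, yet it learns the optimal proportions at a bounded total cost.

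## 1 Introduction

In a $K$-armed bandit, a learner repeatedly pulls one of $K$ arms with unknown distributions $\nu_1,\dots,\nu_K$. A risk functional $\rho$ can enter this problem in two ways. The *armwise* formulation ranks the arms by $\rho(\nu_k)$ and charges a fixed price for each pull of a worse arm. The *pathwise* formulation applies $\rho$ to the distribution of the rewards actually collected, such as the outcomes of all the patients in a trial.

The two formulations agree for the mean, but not in general. Chang and Tan (2022) sought an asymptotically optimal theory for general risk functionals, and worked with the armwise regret. Several of their examples are concave in the distribution, and then a mixture can beat every single arm. In that case an armwise optimal algorithm has linear pathwise regret.

We develop the asymptotically optimal theory for the pathwise formulation. The learner must now find both the useful arms and their proportions, and the value of an arm depends on what else has been pulled.

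### Related Work

Lai and Robbins (1985) and Burnetas and Katehakis (1996) identified the optimal coefficient of $\log n$ for the mean. Honda and Takemura (2010) attained it for all bounded rewards, and Riou and Honda (2020) did so with nonparametric Thompson sampling (NPTS). For the armwise regret, Baudry et al. (2021) treated CVaR, and Chang and Tan (2022) treated continuous and dominant functionals on finite alphabets. Chang (2026) considered continuous functionals of sub-Gaussian rewards with bounded densities.

Sani, Lazaric and Munos (2012) introduced the pathwise mean-variance bandit. Vakili and Zhao (2016) determined the order of its regret, and Zhu and Tan (2020) analysed Thompson sampling for it. Cassel, Mannor and Zeevi (2018) obtained $O(\log n)$ pathwise regret for general functionals, assuming that one arm is as good as every mixture. They remarked that this assumption seems crucial for the logarithmic rate, and they left certain distorted risk functionals open.

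Optimal mixtures have been studied by several authors. Agrawal and Devanur (2014) obtained $\widetilde O(\sqrt n)$ regret for concave objectives. Berthet and Perchet (2017) combined confidence bounds with Frank–Wolfe steps, and obtained polylogarithmic regret for strongly concave objectives with an interior optimum. Tatlı et al. (2025) showed that mixtures can be optimal for distortion functionals, and designed algorithms that estimate and track them. Carrasco and Cholaquidis (2026) used influence-function gradients for concave utilities. To our knowledge, the optimal coefficient has not been determined when a mixture is optimal.

Our lower bound has the form introduced by Graves and Lai (1997). Our general algorithm follows their pattern of estimating, testing and committing, which is also used by Dong and Ma (2023). Those results concern additive objectives.

### Contributions

- We prove a lower bound $c_\rho(\nu)\log n$ on the pathwise regret (Theorem 1). We attain it for every uniformly continuous $\rho$ at every regular instance (Theorem 3). For strongly concave smooth distortions, every instance is regular.
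- We evaluate $c_\rho(\nu)$ in closed form for concave and for quasi-convex functionals (Proposition 2). The latter class includes mean-variance and lower-tail CVaR.
- We prove that $\rho$-ITS is asymptotically optimal for smooth concave $\rho$ at nondegenerate instances (Theorem 2). Its regret is bounded if the optimal mixture uses every arm. The main tools are a Dirichlet tail lower bound that holds simultaneously for all reward transformations with a given bound on their variation, and a drift argument for the arm proportions.

### Preliminaries

Let $\mathcal P$ be the set of probability measures on $[0,1]$. For a signed measure $\sigma$, write $\langle u,\sigma\rangle=\int u\,d\sigma$ and $\|\sigma\|=\sup_x|\sigma([0,x])|$. Let $V(u)$ be the total variation of a function $u$ on $[0,1]$. Splitting $u$ into monotone parts gives
$$|\langle u,\mu-\eta\rangle|\le V(u)\|\mu-\eta\|\qquad(\mu,\eta\in\mathcal P).\tag{1}$$
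The empirical distribution $\hat\eta_s$ of $s$ independent samples from $\eta$ satisfies the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990):
$$\mathbb P(\|\hat\eta_s-\eta\|>x)\le2e^{-2sx^2}.\tag{2}$$

**Definition 1.** A *risk functional* is a map $\rho:\mathcal P\to\mathbb R$ that is Borel for the weak topology and uniformly continuous for $\|\cdot\|$. Its modulus of continuity is denoted by $\omega$.

Every weakly continuous functional qualifies, and every risk functional is bounded. The words *concave*, *convex* and *quasi-convex* always refer to mixtures of distributions.

For vectors, $|\cdot|$ is the $\ell_1$ norm. Positive constants $c,C$ may change between lines. They may depend on $\rho$, the instance and fixed auxiliary parameters, but never on time. Maximisers are chosen measurably. The suprema in our algorithms are universally measurable, which suffices.

### Paper Outline

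Sections 2 and 3 introduce smooth functionals and the tail bounds. Sections 4 and 5 formulate the problem and state the lower bound. Sections 6 and 7 present the algorithms and their guarantees, and Section 8 works out an example. The Supplementary Material contains the remaining proofs.

## 2 Smooth Risk Functionals

**Definition 2.** The functional $\rho$ has *influence function* $\varphi$ at $\mu^*$ if $V(\varphi)<\infty$ and the remainder
$$r(\mu)=\rho(\mu)-\rho(\mu^*)-\langle\varphi,\mu-\mu^*\rangle$$
satisfies, for all $\mu,\eta$ in a $\|\cdot\|$-neighbourhood of $\mu^*$,
$$|r(\mu)-r(\eta)|\le C\big(\|\mu-\mu^*\|+\|\eta-\mu^*\|\big)\|\mu-\eta\|.\tag{3}$$

**Definition 3.** The functional $\rho$ is *smooth* if there are $L>0$ and functions $(\varphi_\mu)_{\mu\in\mathcal P}$ with
$$\varphi_\mu(0)=0,\qquad V(\varphi_\mu)\le L,\qquad V(\varphi_\mu-\varphi_\eta)\le L\|\mu-\eta\|,$$
such that $\frac{d}{ds}\rho(\mu_s)=\langle\varphi_{\mu_s},\mu_1-\mu_0\rangle$ along every segment $\mu_s=(1-s)\mu_0+s\mu_1$.

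Integrating along segments shows that a smooth $\rho$ has influence function $\varphi_\mu$ at every $\mu$.

### Examples

**Example 1 (Distortions).** Let $\rho_g(\mu)=\int_0^1g(\mu((y,1]))\,dy$ with $g$ continuous. It is concave when $g$ is concave. If $g\in C^2[0,1]$, it is smooth, with
$$\varphi_\mu(x)=\int_0^xg'(\mu((y,1]))\,dy.$$
An example is the Gini deviation, $g(s)=s(1-s)$. The proportional hazard distortion $s^p$ and the lookback distortion $s^p(1-p\log s)$, with $0<p<1$, are $C^2$ away from zero. They have an influence function at every $\mu^*$ with an atom at $1$.

**Example 2 (Functions of moments).** Any $C^2$ function of finitely many moments $\langle u_i,\mu\rangle$ with $V(u_i)<\infty$ is smooth. This includes the mean-variance $a\,\mathbb EX-\operatorname{Var}X$, which is convex. It also includes the shortfall-penalised mean $\mathbb EX-a(\mathbb E(z-X)_+)^2$ with $a>0$, which is concave.

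**Example 3 (CVaR).** The lower-tail CVaR is $\rho(\mu)=\max_z\{z+\langle u_z,\mu\rangle\}$, where $u_z(x)=-(z-x)_+/\alpha$. It is convex, and the maximum is attained at an $\alpha$-quantile $z(\mu)$. Hence
$$\langle u_{z(\eta)},\mu-\eta\rangle\le\rho(\mu)-\rho(\eta)\le\langle u_{z(\mu)},\mu-\eta\rangle.$$
Suppose the distribution function of $\mu^*$ has a positive derivative at $z^*=z(\mu^*)$. Then $|z(\mu)-z^*|\le C\|\mu-\mu^*\|$ near $\mu^*$. Since $V(u_z-u_{z^*})\le|z-z^*|/\alpha$, condition (3) holds with $\varphi=u_{z^*}$.

## 3 Tail Bounds

Given $x_1,\dots,x_s\in[0,1]$ and a bounded function $u$, define the *Dirichlet index*
$$\theta(u)=W_0\sup u+\sum_{i=1}^sW_iu(x_i),\qquad(W_0,\dots,W_s)\sim\operatorname{Dir}(1,\dots,1).\tag{4}$$
For $u(x)=x$, this is the NPTS index.

### Tail Upper Bounds

**Lemma 1.** Let $V(u)\le L$.

(a) For $x>0$, $\ \mathbb P\big(|\theta(u)-\frac1s\sum_iu(x_i)|>2Lx\big)\le2e^{-2sx^2}$.

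(b) If $\beta\ge0$ and $\beta(\sup u-m)<1$, then
$$\mathbb P(\theta(u)\ge m)\le\frac1{1-\beta(\sup u-m)}\prod_{i=1}^s\frac1{1-\beta(u(x_i)-m)}.$$

The next lemma is a Sanov-type bound whose error terms do not depend on the distributions.

**Lemma 2.** Let $\eta,\lambda\in\mathcal P$, and let $\gamma=1/J$ for an integer $J\ge2$. There is $\lambda'\in\mathcal P$ with $\|\lambda'-\lambda\|\le2\gamma$ such that, for every $s$,
$$\mathbb P\big(\|\hat\lambda_s-\eta\|\le3\gamma^3\big)\le\exp\big(-s(\mathrm{KL}(\eta,\lambda')-9\gamma)\big).$$

### Tail Lower Bound

In $\rho$-ITS, the function $u$ changes at every round and depends on the data. We therefore need one bound that serves all $u$.

**Lemma 3.** Let $\eta\in\mathcal P$ and $\varepsilon>0$. Let $X_i=Q(U_i)$, where $Q$ is the quantile function of $\eta$ and the $U_i$ are independent and uniform. There are random variables $p_s=p_s(U_1,\dots,U_s)\in(0,1]$ with
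$$\sum_{s\ge1}\mathbb E\Big[\frac{1-p_s}{p_s}\Big]<\infty$$
such that, simultaneously for all $u$ with $V(u)\le L$, the index built from $X_1,\dots,X_s$ satisfies
$$\mathbb P\big(\theta(u)\ge\langle u,\eta\rangle-\varepsilon\mid X_1,\dots,X_s\big)\ge p_s.$$

## 4 Problem Formulation

An instance is $\nu\in\mathcal P^K$. At round $t$, the learner pulls arm $A_t$ and receives $X_t\sim\nu_{A_t}$. Let $T_k(t)$ be the number of pulls of arm $k$ up to round $t$, and put
$$w_t=(T_k(t)/t)_{k\in[K]},\qquad\hat\mu_t=\frac1t\sum_{s\le t}\delta_{X_s}.$$
For a probability vector $w$, write $\nu_w=\sum_kw_k\nu_k$. Define
$$\rho^*(\nu)=\max_w\rho(\nu_w),\qquad h(w)=\rho^*(\nu)-\rho(\nu_w).$$
The *pathwise regret* and the *pseudo-regret* are
$$R_n=n\big(\rho^*(\nu)-\mathbb E\rho(\hat\mu_n)\big),\qquad\bar R_n=n\,\mathbb Eh(w_n).$$
For the mean, both equal the usual regret.

**Definition 4.** An instance is *regular* if there are a mixture $\mu^*$ of its arms and $c_0>0$ such that $\rho$ has an influence function $\varphi$ at $\mu^*$, and
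$$\rho(\mu^*)-\rho(\nu_w)\ge c_0\|\nu_w-\mu^*\|^2\quad\text{for all }w.\tag{5}$$

For a regular instance, set
$$m^*=\langle\varphi,\mu^*\rangle,\qquad\Delta_k=m^*-\langle\varphi,\nu_k\rangle,\qquad\mathcal I=\{k:\Delta_k>0\},\qquad b(w)=\sum_{k\in\mathcal I}w_k.$$
We call the arms in $\mathcal I$ *inferior*. Optimality of $\mu^*$ gives $\Delta_k\ge0$ for all $k$. If $\nu_{w^*}=\mu^*$, then $\Delta\cdot w^*=0$, so $w^*$ vanishes on $\mathcal I$. A regular instance is *nondegenerate* if $w^*$ is unique and $w_k^*>0$ for all $k\notin\mathcal I$.

**Proposition 1.** An instance is regular in each of the following cases.

(a) $\rho=\rho_g$ with $g\in C^2[0,1]$ and $g''<0$. No condition on the arms is needed.

(b) $\rho$ is the proportional hazard or lookback functional, and each arm has an atom at $1$.

(c) $\rho$ is convex, one arm is strictly best, and $\rho$ has an influence function at that arm.

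(d) The arms lie on a finite alphabet $\mathcal S$, and $\rho=\rho_0+\langle u,\cdot\rangle$ with $\rho_0$ smooth. Here $u\in\mathbb R^{\mathcal S}$ lies outside a Lebesgue null set that depends on $\rho_0$ and $\nu$.

The next lemma relates the regret to the numbers of pulls.

**Lemma 4.** For a regular instance and every $\kappa>0$:

(a) $|r(\mu)-r(\eta)|\le\kappa\|\eta-\mu^*\|^2+C_\kappa\|\mu-\eta\|^2$ for all $\mu,\eta\in\mathcal P$.

(b) $\max\{c\,b(w),\ \Delta\cdot w-Cb(w)^2\}\le h(w)\le\Delta\cdot w+C\|\nu_w-\mu^*\|^2$ for all $w$.

(c) $|R_n-\bar R_n|\le\kappa\bar R_n+C_\kappa$ for every policy.

**Remark 1.** By (c), every policy has $R_n\ge-C$. By (b) and (c), rounding $nw^*$ to integer pull counts gives $R_n\le C$. Our benchmark is therefore within $O(1)$ of the best adaptive policy that knows $\nu$. All our theorems also hold against that policy, which is the benchmark of Cassel et al. (2018).

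## 5 Lower Bound

A policy, which may depend on the horizon, is *consistent* if for all $\lambda\in\mathcal P^K$ and all $\varepsilon,a>0$,
$$\mathbb P_\lambda\big(\rho(\hat\mu_n)\le\rho^*(\lambda)-\varepsilon\big)=o(n^{a-1}).$$
The usual requirement, that $\bar R_n=o(n^a)$ on all instances for all $a>0$, implies this by Markov's inequality and (9) below.

For a regular $\nu$, define
$$\operatorname{Alt}(\nu)=\{\lambda\in\mathcal P^K:\ \lambda_k=\nu_k\text{ for }k\notin\mathcal I,\ \rho^*(\lambda)>\rho^*(\nu)\},$$
$$c_\rho(\nu)=\inf\Big\{\sum_{k\in\mathcal I}x_k\Delta_k:\ x\in(0,\infty)^{\mathcal I},\ \sum_{k\in\mathcal I}x_k\mathrm{KL}(\nu_k,\lambda_k)\ge1\ \text{ for all }\lambda\in\operatorname{Alt}(\nu)\Big\}.\tag{6}$$

**Theorem 1.** For every risk functional, consistent policy and regular instance,
$$\liminf_{n\to\infty}\frac{R_n}{\log n}\ge c_\rho(\nu).$$

**Proposition 2.** The constant $c_\rho(\nu)$ is finite. If $\rho$ is concave or quasi-convex, then
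$$c_\rho(\nu)=\sum_{k\in\mathcal I}\frac{\Delta_k}{\mathcal K_k},\qquad
\mathcal K_k=\begin{cases}\inf\{\mathrm{KL}(\nu_k,\eta):\langle\varphi,\eta\rangle>m^*\}&\text{if $\rho$ is concave},\\[2pt]\inf\{\mathrm{KL}(\nu_k,\eta):\rho(\eta)>\rho^*(\nu)\}&\text{if $\rho$ is quasi-convex},\end{cases}$$
where $\inf\emptyset=\infty$.

**Remark 2.** In the quasi-convex case, the denominators are those of the armwise theory, but the numerators differ. For mean-variance with best arm $1$ and arm means $m_k$, we get $\Delta_k=\rho(\nu_1)-\rho(\nu_k)+(m_1-m_k)^2$. These are the weights found by Vakili and Zhao (2016).

## 6 The $\rho$-ITS and $\rho$-CTM Algorithms

### $\rho$-Influence Thompson Sampling ($\rho$-ITS)

The influence function at $\hat\mu_t$ measures the marginal value of one more reward, given the rewards already collected. The first algorithm rescores all past observations with this function and then takes one NPTS step. It can be read as a Frank–Wolfe method whose direction is chosen by Thompson sampling.

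**Algorithm 1 ($\rho$-ITS).** *Input:* a smooth functional $\rho$.

1. Pull each arm once.
2. For $t=K,K+1,\dots$:
   - Set $\varphi_t=\varphi_{\hat\mu_t}$.
   - Independently for each arm $k$, draw the index $\theta_{k,t}=\theta(\varphi_t)$ in (4) from the $T_k(t)$ rewards of that arm.
   - Pull $A_{t+1}\in\arg\max_k\theta_{k,t}$.

### $\rho$-Certify-Then-Mix ($\rho$-CTM)

Without concavity, a gradient method can settle at a local maximum. The second algorithm instead guesses the useful arms and runs the cheapest test that certifies the guess.

Put
$$\ell=\log n,\qquad\gamma=1/\lceil\log\ell\rceil,\qquad\varepsilon_n=\omega(2\gamma).$$
Let $\rho_S^*(\lambda)$ be the maximum of $\rho(\lambda_w)$ over $w$ supported on $S$. Let $\operatorname{Red}(S,\lambda)$ be a nonempty set $S'\subseteq S$ of least cardinality with $\rho^*_{S'}(\lambda)\ge\rho^*_S(\lambda)-2\varepsilon_n$.

**Algorithm 2 ($\rho$-CTM).** *Input:* a risk functional $\rho$ and a horizon $n\ge16$. Each stage uses fresh rewards, and the algorithm stops after $n$ pulls.

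1. *Guess.* Pull each arm $\lceil\sqrt\ell\rceil$ times, obtaining empirical distributions $\tilde\nu$. Let $\tilde\mu$ be a best mixture of $\tilde\nu$. Set $S_1=\operatorname{Red}([K],\tilde\nu)$ and
$$\tilde\Delta_k=\gamma^{-3}\big[\rho(\tilde\mu)-\rho\big((1-\gamma^3)\tilde\mu+\gamma^3\tilde\nu_k\big)\big]\ge0.$$
2. *Certify.* For integers $s_k\in[\sqrt\ell,\ell^2]$, the test $s$ pulls each arm $k$ exactly $s_k$ times. It accepts if each resulting empirical distribution is within $2\gamma^3$ of $\tilde\nu_k$. Call $s$ *valid* if it accepts with probability at most $1/n$ under every $\lambda$ with
$$\rho^*(\lambda)>\rho^*_{S_1}(\lambda)+2\varepsilon_n.\tag{7}$$
Run a valid test that minimises $\sum_ks_k\tilde\Delta_k$. If it accepts, set $S_2=S_1$. If it rejects, or no test is valid, set $S_2=[K]$.
3. *Prune.* Pull each arm of $S_2$ exactly $\lceil\ell^2\rceil$ times, obtaining $\check\nu$. Set $S_3=\operatorname{Red}(S_2,\check\nu)$.
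4. *Estimate.* Pull each arm of $S_3$ exactly $\lceil\gamma n\rceil$ times. Let $\hat w$ give a best mixture of the resulting empirical distributions.
5. *Mix.* In every remaining round, pull an arm of $S_3$ that maximises $n\hat w_k-T_k$.

## 7 Regret Analysis

**Theorem 2.** Let $\rho$ be smooth and concave. Then $\rho$-ITS is consistent, and on every nondegenerate instance
$$\lim_{n\to\infty}\frac{R_n}{\log n}=\sum_{k\in\mathcal I}\frac{\Delta_k}{\mathcal K_k}=c_\rho(\nu).$$
If in addition $\mathcal I=\emptyset$, then $R_n=O(1)$.

**Theorem 3.** Let $\rho$ be any risk functional. Then $\rho$-CTM is consistent, and on every regular instance
$$\lim_{n\to\infty}\frac{R_n}{\log n}=c_\rho(\nu).$$

*Proof of Theorem 2.* Consistency is part of Lemma 5 below. By Lemma 4(b),
$$\bar R_n\le\sum_{k\in\mathcal I}\Delta_k\,\mathbb ET_k(n)+Cn\,\mathbb E|w_n-w^*|^2.\tag{8}$$
Lemma 6 bounds the first term by $(c_\rho(\nu)+o(1))\log n$, and that term is zero if $\mathcal I=\emptyset$. Lemma 7 bounds the second by a constant. Lemma 4(c), with $\kappa$ arbitrarily small, transfers the bound to $R_n$. Theorem 1 and Proposition 2 give the matching lower bound. ∎

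The following three lemmas concern $\rho$-ITS with $\rho$ smooth and concave. Call round $t+1$ *$\varepsilon$-low* if
$$\max_k\theta_{k,t}<\max_k\langle\varphi_t,\nu_k\rangle-\varepsilon,$$
and let $N_\varepsilon$ be the total number of such rounds.

**Lemma 5.** On every instance and for every $\varepsilon>0$,
$$\mathbb EN_\varepsilon<\infty,\qquad\sum_n\mathbb P(h(w_n)>\varepsilon)<\infty,\qquad\mathbb P(h(w_n)>\varepsilon)=O(1/n).$$
In particular, $\rho$-ITS is consistent.

**Lemma 6.** On a regular instance, for $k\in\mathcal I$ and $0<q<\mathcal K_k$,
$$\mathbb ET_k(n)\le\frac{\log n}q+C,\qquad\mathbb E[T_k(n)^2]\le Cn.$$

**Lemma 7.** On a nondegenerate instance, $\mathbb E|w_n-w^*|^2\le C/n$.

## 8 A Worked Example

Take $g(s)=2s-s^2$, so that $\rho_g(\mu)=1-\int_0^1F_\mu^2$, where $F_\mu$ is the distribution function. Consider the arms
$$\nu_1=\delta_{1/2},\qquad\nu_2=\operatorname{Ber}(1/3),\qquad\nu_3=\operatorname{Ber}(1/4).$$
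Their values are $1/2$, $5/9$ and $7/16$.

The weights $w^*=(2/5,3/5,0)$ give the value $3/5$. At this mixture, $\varphi(0)=0$, $\varphi(1/2)=2/5$ and $\varphi(1)=6/5$. Hence $m^*=2/5$ and $\Delta=(0,0,1/10)$, which confirms that $w^*$ is optimal and the instance is nondegenerate.

The channel $x\mapsto\operatorname{Ber}(5\varphi(x)/6)$ and data processing give $\mathcal K_3\ge\mathrm{kl}(1/4,1/3)$, where $\mathrm{kl}$ is the binary relative entropy. Bernoulli alternatives give equality. Thus $\rho$-ITS has
$$R_n\sim\frac{\log n}{10\,\mathrm{kl}(1/4,1/3)}\approx6.09\log n.$$
Any policy with sublinear armwise regret has $R_n\sim2n/45$ on this instance.

## 9 Conclusion

We determined the optimal logarithmic pathwise regret at regular instances of every uniformly continuous risk functional. A single optimal arm is not needed for logarithmic regret. The whole leading term comes from ruling out inferior arms.

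Two limitations remain. First, $\rho$-CTM is an attainability result: it uses the horizon, and we do not claim that it is computationally efficient. A simple anytime algorithm for non-concave $\rho$ would be valuable. Second, the theorems do not cover optima that violate Definition 4, such as kinks of $\rho$ or ties between distinct optimal distributions.

---

# Supplementary Material

Let $\mathcal F_t$ be the history after $t$ rounds, and let $\hat\nu_{k,s}$ be the empirical distribution of the first $s$ rewards of arm $k$. Define the nondecreasing process
$$Z_t=\sum_k\max_{s\le T_k(t)}s\|\hat\nu_{k,s}-\nu_k\|.$$
Each sequence $s\|\hat\nu_{k,s}-\nu_k\|$ is a submartingale, with second moment at most $s$ by (2). The triangle inequality, Doob's inequality and a union bound give, for every policy,
$$t\|\hat\mu_t-\nu_{w_t}\|\le Z_t,\qquad\mathbb EZ_t^2\le4K^2t,\qquad\mathbb P(Z_t>Kt^{3/4})\le2Kte^{-2\sqrt t}.\tag{9}$$

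## A Proofs of the Tail Bounds

Let $O_1\le\dots\le O_s$ be the order statistics of $s$ uniform variables independent of the data, and put $O_0=0$. For any ordering of the observations, the weights in (4) can be realised as $W_i=O_i-O_{i-1}$ and $W_0=1-O_s$.

*Proof of Lemma 1.* (a) Sort the $x_i$ increasingly. Put $y_i=u(x_i)$ and $y_{s+1}=\sup u$. Summation by parts gives
$$\theta(u)-\frac1s\sum_{i=1}^sy_i=\sum_{i=1}^s(O_i-i/s)(y_i-y_{i+1}).$$
Since $\sum_i|y_i-y_{i+1}|\le2L$, the claim follows from (2) for the uniform distribution.

(b) Realise the weights as normalised independent unit exponentials $E_0,\dots,E_s$. The event becomes $E_0(\sup u-m)+\sum_iE_i(u(x_i)-m)\ge0$. Apply the exponential Markov inequality with parameter $\beta$. ∎

*Proof of Lemma 2.* Cut $[0,1]$ at the $j/J$-quantiles of $\lambda$, $0<j<J$, making each cut point a cell of its own. There are at most $2J$ cells, and every cell that is not a cut point has $\lambda$-mass at most $\gamma$.

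Let $\lambda''$ have the same cell masses as $\lambda$. Inside each cell of positive $\eta$-mass, give it the conditional distribution of $\eta$. Elsewhere let it agree with $\lambda$. Then $\|\lambda''-\lambda\|\le\gamma$. Set $\lambda'=(1-\gamma)\lambda''+\gamma\eta$, so that $\|\lambda'-\lambda\|\le2\gamma$.

The density $f=d\eta/d\lambda'$ can be taken constant on cells, with $0\le f\le J$. For $u=\log(\gamma+f)$,
$$\langle u,\eta\rangle\ge\mathrm{KL}(\eta,\lambda'),\qquad V(u)\le2J\log(1+J^2)\le2J^2,$$
$$\langle e^u,\lambda\rangle=\gamma+\langle f,\lambda''\rangle\le\gamma+\frac1{1-\gamma}\le e^{3\gamma}.$$
By (1), the event in the lemma implies $\langle u,\hat\lambda_s\rangle\ge\mathrm{KL}(\eta,\lambda')-6\gamma$. Apply Markov's inequality to $\exp(s\langle u,\hat\lambda_s\rangle)$. ∎

*Proof of Lemma 3.* Choose an integer $J\ge2$ with $2L/J\le\varepsilon$, and put $a=1/J$. Divide $(0,1]$ into $J$ equal intervals, and let $N=(N_1,\dots,N_J)$ count the variables $U_1,\dots,U_s$ in them. Write $M(N;v)$ for the multinomial probability of $N$ under a probability vector $v$. Write $\pi(N)$ for this probability under the uniform vector, so that $\pi$ is the law of $N$.

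Fix $u$ with $V(u)\le L$, and let $m_j$ be the infimum of $u\circ Q$ on interval $j$. Since $Q$ is monotone, the oscillations of $u\circ Q$ on the intervals sum to at most $L$. Hence $J^{-1}\sum_jm_j\ge\langle u,\eta\rangle-L/J$. With $v_j=(1-a)/J+aN_j/s$, we obtain
$$\sum_jv_jm_j\ge\langle u,\eta\rangle-L/J-aL\ge\langle u,\eta\rangle-\varepsilon.$$

Relabel the intervals so that $m_1\le\dots\le m_J$, and list the observations interval by interval. Consider the event that, for each $j$, exactly $N_j$ of the $O_i$ lie in $(v_1+\dots+v_{j-1},\,v_1+\dots+v_j]$. Its conditional probability is $M(N;v)$. On this event, the observations from the first $j$ intervals have total weight
$$O_{N_1+\dots+N_j}\le v_1+\dots+v_j.$$
Since $\sup u\ge m_J$, stochastic dominance gives $\theta(u)\ge\sum_jv_jm_j$.

The number $M(N;v)$ is unaffected by the relabelling, so it does not depend on $u$. The weighted AM–GM inequality and the standard type bound $M(N;N/s)\ge(s+1)^{-J}$ give
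$$M(N;v)\ge\pi(N)^{1-a}M(N;N/s)^a\ge\frac{\pi(N)^{1-a}}{s+1}=:p_s'.$$
By (1) and Lemma 1(a), a second lower bound that is valid for all $u$ is
$$p_s''=\big(1-2e^{-s\varepsilon^2/(8L^2)}\big)\,\mathbb I\{\|\hat\eta_s-\eta\|\le\varepsilon/(2L)\}.$$

Put $p_s=\max(p_s',p_s'')$. By (2), $\mathbb E(1-p_s)\le Ce^{-cs}$. Moreover, $\mathbb E[1/\pi(N)]$ equals the number of possible values of $N$, which is at most $(s+1)^J$. Hölder's inequality yields
$$\mathbb E\frac{1-p_s}{p_s}\le(s+1)\big(\mathbb E[1/\pi(N)]\big)^{1-a}\big(\mathbb E(1-p_s)\big)^a\le C(s+1)^Je^{-acs}.$$
This is summable. ∎

## B Proofs of Properties of Regular Instances

*Proof of Proposition 1.* The influence functions are supplied by Section 2 or by assumption, so only (5) needs proof.

In (a) and (b), $g''\le-c$ on $(0,1]$. Thus $\rho_g$ is strongly concave for the $L^2$ distance between distribution functions. On the finite-dimensional set of mixtures, this distance is equivalent to $\|\cdot\|$, and (5) follows.

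In (c), let arm $1$ be best. Convexity gives $\rho(\nu_1)-\rho(\nu_w)\ge c(1-w_1)\ge c\|\nu_w-\nu_1\|^2$.

In (d), the function $\Phi(u)=\max_w\{\rho_0(\nu_w)+\langle u,\nu_w\rangle\}$ is convex and Lipschitz. By Alexandrov's theorem, it has a second-order expansion at almost every $u$. At such a point, with $\mu^*$ an optimal mixture,
$$\Phi(u+v)\le\Phi(u)+\langle v,\mu^*\rangle+C\|v\|_2^2\quad\text{for all }v.$$
Every mixture $\mu$ satisfies $\rho(\mu)\le\Phi(u+v)-\langle v,\mu\rangle$. Taking $v=(\mu-\mu^*)/(2C)$ gives (5). ∎

For a regular instance, fix optimal weights $w^*$. Given $w$, let $w'$ be obtained by setting the inferior coordinates to zero and adding $b(w)w^*$. Then
$$|w-w'|\le2b(w),\qquad\|\nu_w-\nu_{w'}\|\le b(w),\qquad-r(\nu_{w'})=h(w')\ge c_0\|\nu_{w'}-\mu^*\|^2.\tag{10}$$

*Proof of Lemma 4.* (a) Suppose (3) holds within distance $2\delta$ of $\mu^*$. The function $r$ is bounded and uniformly continuous. Choose $\delta'\in(0,\delta]$ such that $\|\mu-\eta\|\le\delta'$ implies $|r(\mu)-r(\eta)|\le\kappa\delta^2$.

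If $\|\mu-\eta\|>\delta'$, the claim follows from boundedness. If $\|\mu-\eta\|\le\delta'$ and $\|\eta-\mu^*\|\ge\delta$, it follows from the choice of $\delta'$. In the remaining case, use (3) and Young's inequality.

(b) Taking $\eta=\mu^*$ in (a) gives $|r(\mu)|\le C\|\mu-\mu^*\|^2$. Since $h(w)=\Delta\cdot w-r(\nu_w)$, the upper bound follows. Together with (5), the same estimate gives $\Delta\cdot w\le Ch(w)$, and hence $h(w)\ge c\,b(w)$. Finally, (10) and (a), with $\eta=\nu_{w'}$ and $\kappa=c_0$, give $r(\nu_w)\le Cb(w)^2$.

(c) We have
$$\rho(\nu_{w_n})-\rho(\hat\mu_n)=\langle\varphi,\nu_{w_n}-\hat\mu_n\rangle+r(\nu_{w_n})-r(\hat\mu_n).$$
The linear term has mean zero. By (a), (5) and (9), the rest is at most $\kappa h(w_n)+C_\kappa Z_n^2/n^2$ in absolute value. Multiply by $n$ and take expectations. ∎

## C Proof of the Lower Bound

*Proof of Theorem 1.* By Lemma 4(c), it suffices to treat $\bar R_n$. Suppose that $\bar R_n/\log n\to A<\infty$ along a subsequence.

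A pull of arm $k$ costs about $\Delta_k$ only while inferior pulls are rare, so we truncate. Let $N=nb(w_n)$ and $m=\lceil\sqrt n\rceil$. Let $\tau$ be the time of the $m$-th inferior pull, or $n$ if there is none. We claim that
$$nh(w_n)\ge\sum_k\Delta_kT_k(\tau)-C.$$
If $N\le C_1m$, this follows from $h(w)\ge\Delta\cdot w-Cb(w)^2$. If $N>C_1m$ and the constant $C_1$ is large, it follows from $nh(w_n)\ge cN\ge m\max_k\Delta_k$.

Along a further subsequence, therefore, $\mathbb ET_k(\tau)/\log n\to x_k$ for each $k\in\mathcal I$, and $\sum_kx_k\Delta_k\le A$.

Fix $\lambda\in\operatorname{Alt}(\nu)$ with every $\mathrm{KL}(\nu_k,\lambda_k)$ finite, and put $2\varepsilon=\rho^*(\lambda)-\rho^*(\nu)$. The event
$$E=\{N<m,\ \rho(\hat\mu_n)\le\rho^*(\nu)+\varepsilon\}$$
is determined by the history up to $\tau$. Under $\nu$, we have $\mathbb P(N\ge m)\le\bar R_n/(cm)\to0$ and $\rho(\hat\mu_n)\le\rho^*(\nu)+\omega(Z_n/n)$. Hence $\mathbb P_\nu(E)\to1$. Consistency gives $\mathbb P_\lambda(E)=o(n^{a-1})$ for every $a>0$.

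As in Garivier, Ménard and Stoltz (2019), we apply the chain rule and data processing, here to the stopped history:
$$\sum_{k\in\mathcal I}\mathbb E_\nu[T_k(\tau)]\,\mathrm{KL}(\nu_k,\lambda_k)\ge\mathbb P_\nu(E)\log\frac1{\mathbb P_\lambda(E)}-\log2.$$
Thus $\sum_kx_k\mathrm{KL}(\nu_k,\lambda_k)\ge1$. For $\delta>0$, the vector $(x_k+\delta)$ also meets the constraints with an infinite divergence, so it is feasible in (6). Letting $\delta\downarrow0$ gives $c_\rho(\nu)\le A$. ∎

*Proof of Proposition 2.* Suppose $\lambda$ agrees with $\nu$ outside $\mathcal I$, and $\max_k\|\lambda_k-\nu_k\|\le\delta$. By (1) and Lemma 4(a),
$$\rho(\lambda_w)-\rho(\nu_w)\le V(\varphi)\delta b(w)+\tfrac{c_0}2\|\nu_w-\mu^*\|^2+C\delta^2b(w)^2.$$
For small $\delta$, this is at most $h(w)$ for all $w$, by (5) and Lemma 4(b). So every alternative moves some inferior arm by more than $\delta$. By Pinsker's inequality, $x_k=1/(2\delta^2)$ is feasible, and $c_\rho(\nu)<\infty$.

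For the formulas, it suffices to show that the constraints in (6) are equivalent to $x_k\mathcal K_k\ge1$ for all $k\in\mathcal I$.

Let $\rho$ be concave. Replacing an inferior arm by any $\eta$ with $\langle\varphi,\eta\rangle>m^*$ produces an alternative, because mixing a little $\eta$ into $\mu^*$ increases $\rho$. Conversely, concavity gives $\rho(\lambda_w)\le\rho(\mu^*)+\langle\varphi,\lambda_w\rangle-m^*$. So every alternative has an inferior arm $k$ with $\langle\varphi,\lambda_k\rangle>m^*$.

Let $\rho$ be quasi-convex. Then $\rho^*(\lambda)=\max_k\rho(\lambda_k)$. A change of the inferior arms is therefore an alternative exactly when one of them has $\rho(\lambda_k)>\rho^*(\nu)$. ∎

## D Proof of the Upper Bound for $\rho$-ITS

Write $h_t=h(w_t)$ and $\bar\varphi_t=\varphi_{\nu_{w_t}}$. By smoothness and (9),
$$\sup|\varphi_t-\bar\varphi_t|\le V(\varphi_t-\bar\varphi_t)\le LZ_t/t.\tag{11}$$

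*Proof of Lemma 5.* **Low rounds.** We use the odds comparison of Agrawal and Goyal (2013). Let $k_t$ maximise $\langle\varphi_t,\nu_k\rangle$, and put $z=\langle\varphi_t,\nu_{k_t}\rangle-\varepsilon$. Given $\mathcal F_t$, let $p$ be the probability that $\theta_{k_t,t}\ge z$, and let $p'$ be the probability that all other indices are below $z$.

The round is low with conditional probability $(1-p)p'$. Arm $k_t$ is pulled with conditional probability at least $pp'$. Hence
$$\mathbb P(\text{round }t+1\text{ is low})\le\mathbb E\Big[\frac{1-p}p\,\mathbb I\{A_{t+1}=k_t\}\Big].$$
Let $p_{k,s}$ be the variables of Lemma 3 for arm $k$. That lemma is uniform in $u$, so $p\ge p_{k_t,T_{k_t}(t)}$. For each pair $(k,s)$, at most one round pulls arm $k$ while its count is $s$. Therefore
$$\mathbb EN_\varepsilon\le\sum_{k}\sum_s\mathbb E\frac{1-p_{k,s}}{p_{k,s}}<\infty.$$

**Convergence.** Write $A=A_{t+1}$. Smoothness and concavity give, respectively,
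$$h_{t+1}\le h_t-\frac{\langle\bar\varphi_t,\nu_A-\nu_{w_t}\rangle}{t+1}+\frac L{(t+1)^2},\qquad h_t\le\max_k\langle\bar\varphi_t,\nu_k-\nu_{w_t}\rangle.$$
Combining these with (11),
$$(t+1)h_{t+1}\le th_t+\max_k\langle\varphi_t,\nu_k-\nu_A\rangle+\frac{L(1+Z_t)}t.\tag{12}$$

Let $G_n$ be the event that $Z_n\le Kn^{3/4}$ and that $\theta_{k,t}\le\langle\varphi_t,\nu_k\rangle+\varepsilon$ whenever $t<n$ and $T_k(t)\ge\sqrt n$. By (2), (9) and Lemma 1(a), $\mathbb P(G_n^c)\le Cne^{-c\sqrt n}$.

The maximum in (12) never exceeds $L$. On $G_n$, it is at most $2\varepsilon$, unless the round is low or the pulled arm has fewer than $\sqrt n$ observations. Summing (12) on $G_n$ gives
$$nh_n\le2\varepsilon n+LN_\varepsilon+Cn^{3/4}\log n.$$
For large $n$, it follows that
$$\mathbb P(h_n>4\varepsilon)\le\mathbb P(N_\varepsilon>\varepsilon n/L)+Cne^{-c\sqrt n}.$$
Since $\mathbb EN_\varepsilon<\infty$, the right side is summable and is $O(1/n)$. Consistency follows from this bound and (9). ∎

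*Proof of Lemma 6.* **A dual bound.** We first prove the half of the Honda–Takemura duality that we need. Put $v=\varphi-m^*$ and $\bar v=\sup v\ge0$, and define
$$G(\beta)=\langle\log(1-\beta v),\nu_k\rangle,\qquad0\le\beta<1/\bar v.$$
We claim that $\mathcal K_k\le\sup G$. If $\bar v=0$, then $\sup G=\infty$, because $\langle v,\nu_k\rangle<0$.

Suppose $\bar v>0$. The function $G$ is concave with $G'(0)=\Delta_k>0$. Let $\beta^*=\sup\{\beta<1/\bar v:G'(\beta)\ge0\}$. Since $\langle(1-\beta v)^{-1},\nu_k\rangle=1-\beta G'(\beta)$, Fatou's lemma shows that the measure $d\eta_0=(1-\beta^*v)^{-1}d\nu_k$ has mass $z\le1$. Moreover, $z=1$ unless $\beta^*=1/\bar v$. In either case,
$$\langle v,\eta_0\rangle=(z-1)/\beta^*=-(1-z)\bar v.$$

Fix $a\in(0,1)$. If $v(x)$ is close enough to $\bar v$, the probability measure $\eta=(1-a)\eta_0+(1-(1-a)z)\delta_x$ has $\langle v,\eta\rangle>0$. It also satisfies
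$$\mathrm{KL}(\nu_k,\eta)\le\lim_{\beta\uparrow\beta^*}G(\beta)-\log(1-a).$$
Letting $a\downarrow0$ proves the claim.

**Counting pulls.** By the claim and continuity, we can choose $\beta,\varepsilon>0$ such that, with $m=m^*-3\varepsilon$,
$$\beta(\sup\varphi-m)<1,\qquad\langle\log(1-\beta(\varphi-m)),\nu_k\rangle>q.$$
Call $s$ *exceptional* if $\langle\log(1-\beta(\varphi-m)),\hat\nu_{k,s}\rangle<q$. The integrand is bounded, so by Hoeffding's inequality the number of exceptional $s$ has finite mean. By Lemma 5, (5) and (9), so does the number of rounds $t+1$ that are $\varepsilon$-low or have $\|\hat\mu_t-\mu^*\|>\varepsilon/L$.

In every other round, $\sup|\varphi_t-\varphi|\le\varepsilon$, and pulling $k$ requires $\theta_{k,t}\ge m^*-2\varepsilon$. The same Dirichlet weights then give $\theta(\varphi)\ge m$. Let $s_n=\lceil(\log n)/q\rceil$. If $T_k(t)\ge s_n$ and $T_k(t)$ is not exceptional, Lemma 1(b) bounds the conditional probability of $\theta(\varphi)\ge m$ by $C/n$. Summing over rounds gives
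$$\mathbb E(T_k(n)-s_n)_+\le C.$$
This proves the first assertion. The second follows from $T_k(n)^2\le2s_n^2+2n(T_k(n)-s_n)_+$. An admissible $q$ always exists, since $\mathcal K_k>0$ by (1) and Pinsker's inequality. ∎

*Proof of Lemma 7.* Let $S=[K]\setminus\mathcal I$, $d_t=|w_t-w^*|$ and $b_t=b(w_t)$. The arms in $S$ are affinely independent, because $w^*$ is unique and positive on $S$. Hence
$$\|\nu_{w'}-\mu^*\|\ge c|w'-w^*|\quad\text{for all }w'\text{ supported on }S.\tag{13}$$

**A potential with bounded increments.** Put $\psi(w)=-r(\nu_w)+C_0b(w)^2$. Apply Lemma 4(a) with $\eta=\nu_{w'}$ and $\kappa=c_0/2$, and use (10) and (13). For large $C_0$, this gives
$$c|w-w^*|^2\le\psi(w)\le C|w-w^*|^2.$$
The gradient of $\psi$ on the simplex has coordinates
$$\partial_k\psi(w)=\langle\varphi-\varphi_{\nu_w},\nu_k\rangle+2C_0b(w)\,\mathbb I\{k\in\mathcal I\}.$$
It is Lipschitz and vanishes at $w^*$.

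Define $Y_t=(1+t^2\psi(w_t))^{1/2}$, which lies between constant multiples of $1+td_t$. Write $A=A_{t+1}$, and let $e_A$ be the corresponding unit vector. Since $w_{t+1}-w_t=(e_A-w_t)/(t+1)$, Taylor's formula gives
$$Y_{t+1}^2-Y_t^2=t\,\nabla\psi(w_t)\cdot(e_A-w^*)+O(1+td_t^2).\tag{14}$$
Thus $\xi_t=(Y_{t+1}^2-Y_t^2)/(2Y_t)$ satisfies $|\xi_t|\le C$ and $Y_{t+1}-Y_t\le\xi_t$.

**The drift.** Put $y_j=\langle\bar\varphi_t,\nu_j\rangle$ and $E_t=\max_{j\in S}|\theta_{j,t}-y_j|$. Write $\operatorname{osc}$ for the maximum minus the minimum over $j\in S$.

If $A\in S$, then $y_A\ge\max_{j\in S}y_j-2E_t$. Since $\langle\varphi,\nu_j\rangle=m^*$ on $S$,
$$\nabla\psi(w_t)\cdot(e_A-w^*)=\sum_{j\in S}w_j^*y_j-y_A\le-\big(\min_{j\in S}w_j^*\big)\operatorname{osc}y_j+2E_t.\tag{15}$$
For $w'=(w_t)'$, concavity, (5) and (13) give
$$c|w'-w^*|^2\le h(w')\le\langle\varphi_{\nu_{w'}},\mu^*-\nu_{w'}\rangle\le|w'-w^*|\operatorname{osc}\langle\varphi_{\nu_{w'}},\nu_j\rangle.$$
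By smoothness and (10), it follows that $\operatorname{osc}y_j\ge cd_t-Cb_t$.

Choose $\delta>0$ so small that, when $d_t\le\delta$, the term $O(td_t^2)$ in (14) is absorbed by $-ctd_t$, and $T_j(t)\ge tw_j^*/2$ for all $j\in S$. If $d_t\le\delta$ and $A\in S$, then (14) and (15) give
$$2Y_t\xi_t\le-c\,td_t+C(1+tb_t+tE_t).\tag{16}$$
Also, when $d_t\le\delta$, Lemma 1(a), (1) and (11) give
$$\mathbb E[tE_t\mid\mathcal F_t]\le C(\sqrt t+Z_t).\tag{17}$$

Let $\zeta_t=\xi_t-C_1\mathbb I\{A\in\mathcal I\text{ or }d_t>\delta\}$. Take $C_1$ so large that $\zeta_t\le0$ when $d_t>\delta$, and that (16) holds with $\zeta_t$ in place of $\xi_t$ for every $A$ when $d_t\le\delta$. This is possible because $\xi_t$ is bounded and $td_t\le CY_t$. By (17), for large $C_2$,
$$\mathbb E[\zeta_t\mid\mathcal F_t]\le0\quad\text{whenever}\quad Y_t\ge\Gamma_t:=C_2(\sqrt t+Z_t+tb_t).$$
The process $\Gamma_t$ is nondecreasing, and we may assume that $Y_K<\Gamma_K$.

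**The last crossing.** Let $M_t=\sum_{K\le s<t}(\zeta_s-\mathbb E[\zeta_s\mid\mathcal F_s])$, a martingale with bounded increments. Let $D_n$ count the times $t\le n$ with $d_t>\delta$. Summing the increments of $Y$ from the last time $t\le n$ at which $Y_t<\Gamma_t$, we obtain
$$Y_n\le\Gamma_n+C+2\max_{t\le n}|M_t|+C_1(nb_n+D_n).$$

Every term on the right has second moment $O(n)$. For $Z_n$ this is (9), for $nb_n$ it is Lemma 6, and for $M$ it is Doob's inequality. For $D_n$, uniqueness of $w^*$ and compactness show that $h$ is bounded away from zero on $\{|w-w^*|\ge\delta\}$. Lemma 5 then gives $\mathbb ED_n^2\le n\,\mathbb ED_n\le Cn$.

Hence $n^2\,\mathbb Ed_n^2\le C\,\mathbb EY_n^2\le Cn$. ∎

## E Proof of the Upper Bound for $\rho$-CTM

*Proof of Theorem 3.* Fix an instance $\nu$ and take $n$ large. Stages 1–4 then end at a time $t_0=O(\gamma n)<n$. Call $S$ *sufficient* if $\rho_S^*(\nu)=\rho^*(\nu)$, and *minimal* if it is sufficient and no proper subset is.

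**Step 1: consistency.** There are finitely many sets $S$, and $\varepsilon_n\to0$. So $\rho_S^*(\nu)\ge\rho^*(\nu)-4\varepsilon_n$ implies that $S$ is sufficient.

Suppose $S$ is sufficient and $\lambda$ is within $2\gamma$ of $\nu$ on $S$. Then $|\rho^*_{S'}(\lambda)-\rho^*_{S'}(\nu)|\le\varepsilon_n$ for all nonempty $S'\subseteq S$. The subsets admitted by the definition of $\operatorname{Red}(S,\lambda)$ are therefore exactly the sufficient ones, and $\operatorname{Red}(S,\lambda)$ is minimal.

If $S_1$ is not sufficient, then $\nu$ satisfies (7). Validity of the test shows that $S_2$ is sufficient with probability at least $1-1/n$. By (2), the event $G=\{S_3\text{ is minimal}\}$ thus has probability at least $1-2/n$.

Stage 5 pulls only arms with $T_k<n\hat w_k$. Hence
$$n|w_n-\hat w|\le2K+2\sum_k\big(T_k(t_0)-n\hat w_k\big)_+.\tag{18}$$
In particular, $|w_n-\hat w|=O(\gamma)$. On $G$, we have $h(\hat w)\le2\varepsilon_n$ unless an estimate in Stage 4 errs by more than $2\gamma$, which has probability $o(1/n)$. Together with (9), this proves consistency.

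From now on, $\nu$ is regular. A minimal set is then a minimal set of arms whose convex hull contains $\mu^*$. Its arms are affinely independent, by Carathéodory's theorem. They all have positive optimal weight, so none is inferior.

**Step 2: stability of the best mixture.** Let $S$ be sufficient, and let $w^*$ be optimal weights supported on $S$. Suppose $\max_{k\in S}\|\lambda_k-\nu_k\|\le e\le1$, and let $w$ maximise $\rho(\lambda_w)$ over weights supported on $S$. Then
$$0\le\rho(\lambda_w)-\rho(\lambda_{w^*})=-h(w)+\sum_{k\in S}(w_k-w_k^*)\langle\varphi,\lambda_k-\nu_k\rangle+\big[r(\lambda_w)-r(\nu_w)\big]-r(\lambda_{w^*}).$$
By (1), (5) and Lemma 4(a) with $\kappa=c_0/2$,
$$\|\nu_w-\mu^*\|^2\le C\big(e|w-w^*|+e^2\big).\tag{19}$$
In particular, $\|\lambda_w-\mu^*\|\le C\sqrt e$. If $S$ is minimal, affine independence and (19) give $|w-w^*|\le Ce$.

**Step 3: a cheap valid test.** Let $H$ be the event that $\max_k\|\tilde\nu_k-\nu_k\|\le\gamma^6$. By (2),
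$$\mathbb P(H^c)\le2Ke^{-2\sqrt\ell\,\gamma^{12}}=o(\ell^{-2}).$$
On $H$, the set $S_1$ is minimal, and Step 2 gives $\|\tilde\mu-\mu^*\|\le C\gamma^3$. Expanding both terms of $\tilde\Delta_k$ around $\mu^*$ then yields
$$\tilde\Delta_k=\Delta_k+O(\gamma^3).\tag{20}$$

Fix $x$ feasible in (6) and $a>0$. Set $s_k=\lceil(1+a)x_k\ell\rceil$ for $k\in\mathcal I$, and $s_k=\lceil\ell/\gamma^2\rceil$ otherwise. We show that this test is valid on $H$. Let $\lambda$ satisfy (7). Acceptance forces each new empirical distribution to lie within $3\gamma^3$ of $\nu_k$.

If $\|\lambda_k-\nu_k\|>2\gamma$ for some $k\notin\mathcal I$, acceptance requires an estimation error larger than $\gamma$ on that arm. By (2), this has probability at most $2n^{-2}$.

Otherwise, put $\lambda_k'=\nu_k$ for $k\notin\mathcal I$. For $k\in\mathcal I$, take $\lambda_k'$ from Lemma 2 with $\eta=\nu_k$. Every arm has moved by at most $2\gamma$, and $S_1$ contains no inferior arm. So
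$$\rho^*(\lambda')\ge\rho^*(\lambda)-\varepsilon_n>\rho^*_{S_1}(\lambda)+\varepsilon_n\ge\rho^*_{S_1}(\nu)=\rho^*(\nu).$$
Thus $\lambda'\in\operatorname{Alt}(\nu)$. By Lemma 2 and independence, the acceptance probability is at most
$$\exp\Big(-\sum_{k\in\mathcal I}s_k\big(\mathrm{KL}(\nu_k,\lambda_k')-9\gamma\big)\Big)\le e^{-(1+a)\ell+C\gamma\ell}\le\frac1n.$$
The test is therefore valid. By (20), its estimated cost is at most $(1+a)\ell\sum_kx_k\Delta_k+O(\gamma\ell)$.

The test that the algorithm selects has no larger estimated cost. By (20) and $\tilde\Delta_k\ge0$, we have $\Delta_k\le(1+C\gamma^3)\tilde\Delta_k$ for all $k$. Hence, on $H$, the selected test satisfies
$$\sum_ks_k\Delta_k\le(1+a)\ell\sum_{k\in\mathcal I}x_k\Delta_k+o(\ell).\tag{21}$$
Since every $s_k\ge\sqrt\ell$, its conditional probability of rejecting on $H$ is at most $2Ke^{-2\sqrt\ell\,\gamma^6}=o(\ell^{-2})$.

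**Step 4: the total regret.** The event $G^c$ contributes $O(1)$ to $\bar R_n$. On $G$, let $w^*$ be the optimal weights on $S_3$. Lemma 4(b) gives
$$nh(w_n)\le\sum_k\Delta_kT_k(n)+Cn|w_n-w^*|^2.\tag{22}$$

On $G$, inferior arms are pulled only in Stages 1–3, which last $O(\ell^2)$ rounds. Stage 1 costs $O(\sqrt\ell)$. If $H$ holds and the test accepts, then Stage 2 obeys (21), and Stage 3 pulls no inferior arm. The other cases have probability $o(\ell^{-2})$. So the expected contribution of the first term in (22) is at most $(1+a)\ell\sum_kx_k\Delta_k+o(\ell)$.

For the second term, $T_k(t_0)\le nw_k^*$ for $k\in S_3$, and $T_k(t_0)=O(\ell^2)$ for the other arms. By (18),
$$n|w_n-w^*|\le3n|\hat w-w^*|+C\ell^2.$$
Conditionally on Stages 1–3, Step 2 and (2) give $\mathbb E|\hat w-w^*|^2\le C/(\gamma n)$ on $G$. The expected contribution of the second term is thus $O(1/\gamma)=O(\log\log n)$.

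It follows that $\limsup\bar R_n/\log n\le(1+a)\sum_kx_k\Delta_k$. Let $a\downarrow0$ and take the infimum over $x$. Lemma 4(c) and Theorem 1 complete the proof. ∎
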